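# A Sharp Threshold for Model-Free Mean Field Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field reinforcement learning aims to reach an equilibrium with an amount of experience that does not grow with the number $N$ of agents. We study when this is possible in games that add random pairwise rewards to an arbitrary continuous reward from the mean action. For independent or partly opposed pairwise rewards we find the exact threshold. If an explicit stability index is at most one, a corrected mean field $Q$-iteration finds an approximate Boltzmann equilibrium in a number of rounds independent of $N$. Otherwise every learner needs $\Omega(N)$ rounds, even with central control, exact $Q$-values and unlimited computation. Approximate Nash equilibria need $\Theta(N)$ rounds throughout this range, however close the game is to zero-sum. We also show that mixed equilibria cannot be learned in $o(N)$ rounds unless the pairwise rewards are exactly common or exactly opposed. With many actions, we locate a second sharp threshold at reward correlation $1/2$.

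## 1. Introduction

Multi-agent reinforcement learning scales only if an agent can avoid learning how each other agent affects it. Yang et al. (2018) proposed to split the $Q$-function into pairwise terms, summarize them by a mean field, and iterate Boltzmann responses. Their contraction argument needs a high temperature. Their convergence theorem assumes that every stage game has a global optimum or a saddle point, a condition that seemed unnecessary in their experiments. It is natural to ask whether a better algorithm could remove these restrictions.

Two kinds of negative evidence exist. Worst-case lower bounds apply to all algorithms, but to specially constructed games (Babichenko, 2016; Rubinstein, 2016). Statistical physics treats typical games, but particular learning rules, which turn chaotic at low temperature (Galla & Farmer, 2013). Garnier-Brun et al. (2024) argue on this basis that large random games are unlearnable. Chaos in one rule, however, does not exclude success by another.

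In this paper, we prove unlearnability for typical games and all model-free learners. Let $\rho$ be the correlation between the rewards that two agents receive from their interaction. For $-1<\rho\le0$, we show that mean field iteration succeeds wherever anything succeeds in $o(N)$ rounds (Theorem 1). Past its instability, the cost jumps to $\Theta(N)$ rounds, the order needed to recover the entire game. Nash equilibria are always on the hard side, and remain so for small positive $\rho$ (Theorem 2). By contrast, the zero-sum and potential cases $\rho=\mp1$ are easy. With many actions, the lower bound extends to every $\rho<1/2$, and we determine the best regret of a learned pure profile to leading order (Theorem 3).

The main idea is that a learner must settle on its answer before it sees the last part of that answer's $Q$-values. At some round the answer is known to within squared distance $v$, while the $Q$-values still contain fresh noise of variance $v$. If equilibrium policies amplify this noise, the answer is wrong.

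## 2. Preliminary

### 2.1. Random Pairwise Game

There are $N$ agents, each with $D\ge2$ actions encoded as the vertices of the simplex $\Delta\subset\mathbb R^D$. For $u=(u^1,\dots,u^N)\in\mathbb R^{ND}$ write
$$\bar u=\tfrac1N\sum_j u^j,\qquad \langle u,u'\rangle=\tfrac1N\,u\cdot u',\qquad \|u\|^2=\langle u,u\rangle .$$
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ of a matrix is its operator norm. Maps and vectors on $\mathbb R^D$ are applied to each agent separately.

Agent $j$ receives
$$r^j(a)=a^j\cdot\Big(U(\bar a)+\sum_{k=1}^N J^{jk}a^k\Big),$$
where $U:\Delta\to\mathbb R^D$ is continuous. The $D\times D$ blocks $J^{jk}$ form the matrix
$$J=\sigma G+\tau A,\qquad \sigma^2=1-|\rho|,\quad \tau^2=|\rho|,\quad A=(M\pm M^\top)/\sqrt2 .$$
Here $G$ and $M$ have independent $\mathcal N(0,1/N)$ entries, and the sign is $+$ if $\rho>0$ and $-$ otherwise. At this scale, differences between agents have an effect of order one on rewards. The game has one state, so our lower bounds also apply to any class of stochastic games containing it.

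For a policy profile $x\in\Delta^N$ put
$$Q(x)=U(\bar x)+Jx .$$
Up to a uniformly vanishing error, $Q(x)^j_b$ is the expected reward of action $b$ for agent $j$. Let $\varphi(y)=\operatorname{softmax}(\beta y)$ with $0<\beta<\infty$, and define the average regret
$$\operatorname{Reg}(x,y)=\tfrac1N\sum_j\big(\max_b y^j_b-x^j\cdot y^j\big).$$
We call $x$ an *$\varepsilon$-Boltzmann equilibrium* if $\|x-\varphi(Q(x))\|\le\varepsilon$, and an *$\varepsilon$-Nash equilibrium* if $\operatorname{Reg}(x,Q(x))\le\varepsilon$. Averaging over agents makes the lower bounds stronger.

Throughout, $N\to\infty$ with the other parameters fixed. An event is *overwhelming* if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. With $L=3\sqrt D$, the event $\|A\|,\|J\|\le L$ is overwhelming.

### 2.2. Model-Free Learners

In each round a *learner* chooses $x_t\in\Delta^N$ and observes all of $Q(x_t)$. It finally outputs a profile. It knows $U$ and $\rho$, may randomize, and has unlimited memory and computation.

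The rewards of a joint action $a$ are coordinates of $Q(a)$. The definition therefore covers every method that learns from played actions and rewards, with any communication among agents. Since $N(D-1)+1$ rounds determine $Q$, an exact equilibrium can always be found in $O(N)$ rounds.

## 3. Mean Field Learning and Its Limit

### 3.1. Mean Field Approximation

Let $\rho\in(-1,0]$. Informally, the other agents give each agent a Gaussian field, together with a reaction $-\theta x$ to its own policy $x$.

For $\theta\ge0$, let $\varphi_\theta(z)$ be the solution of $x=\varphi(z-\theta x)$. It is the unique maximizer over $\Delta$ of $x\cdot z-\theta|x|^2/2-\beta^{-1}\sum_b x_b\log x_b$. Its Jacobian is $H(I+\theta H)^{-1}$, where $H=\beta(\operatorname{diag}x-xx^\top)$. Hence
$$0\preceq\nabla\varphi_\theta\preceq(\theta+1/\beta)^{-1}I,\qquad \operatorname{tr}\nabla\varphi_\theta\le\beta. \tag{1}$$

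A *mean field state* is a triple $(\mu,q,\theta)\in\Delta\times[1/D,1]\times[0,\beta]$ such that, for $Y\sim\mathcal N(U(\mu),qI)$,
$$\mu=\mathbb E\varphi_\theta(Y),\qquad q=\mathbb E|\varphi_\theta(Y)|^2,\qquad \theta=\tau^2\,\mathbb E\operatorname{tr}\nabla\varphi_\theta(Y).$$
States exist by Brouwer's theorem and form a compact set. The *stability index* of a state is
$$\Lambda=\mathbb E|\nabla\varphi_\theta(Y)|_F^2 .$$
Let $\Lambda_*$ be its minimum over all states. By (1), $\Lambda_*\le\beta^2$.

We also need the overlap function. Let $Y,Y'\sim\mathcal N(U(\mu),wI)$ be jointly Gaussian with cross-covariance $oI$, and put
$$R(o)=\mathbb E\,\varphi_\theta(Y)\cdot\varphi_\theta(Y'),\qquad 0\le o\le w. \tag{2}$$
By Hermite expansion, $R$ is a power series with nonnegative coefficients, and $R'(w)=\mathbb E|\nabla\varphi_\theta(Y)|_F^2$. It is strictly convex because $\varphi_\theta$ is not affine.

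### 3.2. Implementation

Fix a state with $\Lambda=\Lambda_*$. Let $x_{-1}=0$, and let $x_0$ give every agent the same policy, of squared norm $q$. Iterate
$$x_{t+1}=\varphi_\theta\big(Q(x_t)+U(\mu)-U(\bar x_t)+\theta x_{t-1}\big). \tag{3}$$
This is a mean field $Q$-iteration with the correction term of approximate message passing (Bolthausen, 2014; Bayati & Montanari, 2011). The correction vanishes when $\rho=0$.

Sampled rewards suffice to run (3). Explore uniformly with probability $\eta$, play $m$ times, and use importance weights. Since $\|Q(a)\|\le\max|U|+L$, this estimates $Jx_t$ with mean squared error $O(\eta^2+1/(\eta m))+o(1)$. The recursion is Lipschitz in these estimates, so $m$ need not grow with $N$.

### 3.3. Proof of the Threshold

We use three lemmas. The first two are versions of the Gaussian conditioning method and are proved in Appendix A. They hold for all $\rho\in[-1,1]$.

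**Lemma 1.** *Let $0<\gamma<1$ and $T\le\gamma^2N/64$. Let $e_1,\dots,e_T$ be orthonormal for $\langle\cdot,\cdot\rangle$, with $e_t$ a function of $Je_1,\dots,Je_{t-1}$ and of randomness independent of $J$. There are standard Gaussian vectors $g_t$ such that:*

1. *$g_t$ is independent of that randomness, of $e_1,\dots,e_t$, and of $g_1,\dots,g_{t-1}$, jointly;*
2. *$Je_t-g_t\in\operatorname{span}(e_1,\dots,e_t)$;*
3. *with overwhelming probability, every $x=\sum_t\kappa_te_t$ satisfies*
$$\Big\|Jx-\sum_t\kappa_tg_t-\rho\sum_t\langle g_t,x\rangle e_t\Big\|\le\gamma\|x\|.$$

**Lemma 2.** *Let $h^j$ be independent copies of a random vector $h$, independent of $J$. Let $f_t$ be bounded $C^1$ maps with bounded derivatives. Define $X_t=f_t(h,Z_0,\dots,Z_{t-1})$, where $(Z_t)$ is centered Gaussian, independent of $h$, and $\mathbb EZ_sZ_t^\top=\mathbb E[X_s\cdot X_t]I$. Put $\chi_{ts}=\mathbb E\operatorname{tr}(\partial f_t/\partial Z_s)$ and iterate*
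$$x_t^j=f_t(h^j,z_0^j,\dots,z_{t-1}^j),\qquad z_t=Jx_t-\rho\sum_{s<t}\chi_{ts}x_s .$$
*Then $\bar x_t\to\mathbb EX_t$ and $\langle x_s,x_t\rangle\to\mathbb E[X_s\cdot X_t]$ in probability.*

The third lemma reduces an arbitrary learner to a single guess. Fix $v\in(0,1/D)$ and $\gamma\in(0,1)$. Let $\zeta,\xi\in\mathbb R^{ND}$ be standard Gaussian vectors, with $A,\zeta,\xi$ independent. A *guess* consists of constants $\mu\in\Delta$ and $q\in[1/D,1]$, and a random vector $\hat x$ such that $\xi$ is independent of $(A,\zeta,\hat x)$. Its field is
$$f=U(\mu)+\sigma\sqrt{q-v}\,\zeta+\sigma\sqrt v\,\xi. \tag{4}$$
A pair $(x,y)\in\Delta^N\times\mathbb R^{ND}$ is a *candidate* for the guess if
$$\|x-\hat x\|\le\sqrt v+\gamma,\quad |\bar x-\mu|\le\gamma,\quad \big|\|x\|-\sqrt q\big|\le\gamma,\quad \|y-f-\tau Ax\|\le2\gamma .$$

**Lemma 3.** *Let $|\rho|<1$ and let $\mathcal E$ be a Borel set of pairs. Suppose that, with overwhelming probability uniformly over guesses, no candidate lies in $\mathcal E$. Then there is $c>0$ such that, for large $N$, the output $x$ of any learner with at most $cN$ rounds satisfies $\mathbb P\big((x,Q(x))\in\mathcal E\big)\le e^{-cN}$.*

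*Proof.* Condition on $A$ and on the learner's randomness. Observing $Q(x_t)$ is then equivalent to observing $Gx_t$. Count the output as a last query. Orthonormalize the queries into $e_1,\dots,e_T$, inserting a new direction whenever a query is linearly dependent on earlier ones.

By rotation invariance, the vectors $g_t=Ge_t$ are independent standard Gaussians, and $e_t$ is a function of $g_1,\dots,g_{t-1}$. We have $x=\sum\kappa'_te_t$ and $Gx=\sum\kappa'_tg_t$, with $|\kappa'|^2\in[1/D,1]$. For $T\le N$, with overwhelming probability $\|\sum\kappa_tg_t\|\le L|\kappa|$ for all $\kappa$.

Take a $(\gamma/L)$-net of the shell $\{|\kappa|^2\in[1/D,1]\}$, of size at most $(3L/\gamma)^T$. Also take a finite net of $\Delta$ that approximates both $\bar x$ and $U(\bar x)$ to within $\gamma$.

Fix net points $\kappa$ and $\mu$, and put $q=|\kappa|^2$. Choose $t$ so that
$$\sum_{s>t}\kappa_s^2<v\le\sum_{s\ge t}\kappa_s^2,$$
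and set $\hat x=\sum_{s\le t}\kappa_se_s$. This vector is determined before $g_t$ is seen. The Gaussian vector $\sum_{s\ge t}\kappa_sg_s$ is independent of that past and has variance at least $v$. On an enlarged probability space we can therefore write
$$\sum_s\kappa_sg_s=\sqrt{q-v}\,\zeta+\sqrt v\,\xi,$$
with $\xi$ independent of $(A,\zeta,\hat x)$. So each pair of net points defines a guess.

The pair $(x,Q(x))$ is a candidate for the guess whose net points approximate $\kappa'$ and $\bar x$. A union bound over the $O((3L/\gamma)^T)$ guesses proves the claim when $T/N$ is small. ∎

Now let $\rho\le0$, so that $A$ is antisymmetric. Let $\Psi(f)$ solve $x=\varphi(f+\tau Ax)$. A solution exists by Brouwer's theorem. We have $\langle u,Au\rangle=0$ and
$$\|\varphi(y)-\varphi(y')\|^2\le\beta\langle\varphi(y)-\varphi(y'),y-y'\rangle .$$
Hence the solution is unique and $\Psi$ is $\beta$-Lipschitz. For any $x$, the vector $x'=\varphi(f+\tau Ax)$ equals $\Psi(f+\tau A(x-x'))$. It follows that
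$$\|x-\Psi(f)\|\le(1+\beta\|A\|)\,\|x-\varphi(f+\tau Ax)\|. \tag{5}$$

**Proposition 1.** *Let $\rho\in(-1,0]$, and let $\Psi=\Psi(f)$ with $f$ as in (4). The quantities $\bar\Psi$, $\|\Psi\|^2$ and $\mathcal V=\mathbb E_\xi\|\Psi-\mathbb E_\xi\Psi\|^2$ converge in probability, uniformly in $(\mu,q)$, to continuous functions $m$, $p$ and $V$. If $\Lambda_*>1$, there are $v$ and $d_0>0$ such that for all $(\mu,q)$,*
$$|m-\mu|+|\sqrt p-\sqrt q|+(\sqrt V-\sqrt v)_+\ge d_0. \tag{6}$$

*Proof.* By Brouwer's theorem, choose $(p,\theta)\in[1/D,1]\times[0,\beta]$ with
$$p=\mathbb E|\varphi_\theta(Y)|^2,\qquad \theta=\tau^2\mathbb E\operatorname{tr}\nabla\varphi_\theta(Y),$$
where $Y\sim\mathcal N(U(\mu),wI)$ and $w=\sigma^2q+\tau^2p$. Define $R$ by (2). Then $R(w)=p$, and (1) gives
$$\tau^2R'(w)\le\frac{\theta}{\theta+1/\beta}<1. \tag{7}$$

Start from a common policy of squared norm $p$, with $x_{-1}=0$, and run
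$$x_{t+1}=\varphi_\theta(f+\tau Ax_t+\theta x_{t-1}).$$
Apply Lemma 2 to the matrix $A$, whose correlation parameter is $-1$. Every iterate has limiting squared norm $p$. The limiting overlaps of successive iterates follow $o\mapsto R(\sigma^2q+\tau^2o)$, so they tend to $p$ by (7). Since
$$x_{t+1}=\varphi\big(f+\tau Ax_t+\theta(x_{t-1}-x_{t+1})\big),$$
inequality (5) gives $\|x_t-\Psi\|\to0$ as first $N\to\infty$ and then $t\to\infty$. Thus $\|\Psi\|^2\to p$ and $\bar\Psi\to m=\mathbb E\varphi_\theta(Y)$.

Run a second copy with $\xi$ resampled. By Lemma 2, the overlap between the copies follows $o\mapsto R(\sigma^2(q-v)+\tau^2o)$. Put $K(u)=R(w)-R(w-u)$. Half the squared distance between the two solutions then converges to the unique fixed point in $[0,p]$ of the increasing contraction
$$V\mapsto K(\sigma^2v+\tau^2V). \tag{8}$$
Hence $\mathcal V\to V$. The Lipschitz property of $\Psi$ gives equicontinuity in $(\mu,q)$. The limits are therefore continuous and the convergence is uniform.

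Suppose $\Lambda_*>1$. At a mean field state, $K(u)/u$ increases to $\Lambda>1$ as $u\downarrow0$. By compactness, a single $v\in(0,1/D)$ satisfies $K(v)>v$ at every state.

If $m=\mu$ and $p=q$, then $w=q$ and $(\mu,q,\theta)$ is a state. The map (8) then sends $v$ to $K(v)>v$, so $V>v$. The left side of (6) is thus positive and continuous on a compact set. ∎

**Theorem 1.** *Let $\rho\in(-1,0]$.*

*(a) If $\Lambda_*\le1$, then for every $\varepsilon>0$ iteration (3) reaches an $\varepsilon$-Boltzmann equilibrium, with probability tending to one, in a number of rounds independent of $N$. If $\Lambda_*<1$, then $O(\log(1/\varepsilon))$ rounds suffice.*

*(b) If $\Lambda_*>1$, there are $\varepsilon,c>0$ such that, for large $N$, every learner with at most $cN$ rounds outputs an $\varepsilon$-Boltzmann equilibrium with probability at most $e^{-cN}$.*

*Proof.* (a) By Lemma 2, $\|x_t\|^2\to q$, and $\bar x_t\to\mu$ for $t\ge1$. Moreover $\langle x_t,x_{t+1}\rangle\to o_t\in[0,q]$, where $o_{t+1}=R(o_t)$ and $R$ is given by (2) with $w=q$.

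We have $R(q)=q$ and $R'(q)=\Lambda_*\le1$. Strict convexity gives $R(o)>o$ for $o<q$, so $o_t\uparrow q$. Convexity also gives $q-o_t\le\Lambda_*^t$. The claim follows from
$$\|x_t-\varphi(Q(x_t))\|\le\|x_t-x_{t+1}\|+\beta\theta\|x_{t-1}-x_{t+1}\|+\beta|U(\mu)-U(\bar x_t)|.$$

(b) Take $v$ and $d_0$ from Proposition 1, and fix a guess. Replacing $A$ by $A'$ moves $\Psi$ by at most $\beta\|A-A'\|$. So $\Psi$ is an $O(N^{-1/2})$-Lipschitz function, in the norm $\|\cdot\|$, of the standard Gaussians that define $(A,\zeta,\xi)$.

By Gaussian concentration, $\bar\Psi$, $\|\Psi\|$ and $\sqrt{\mathcal V}$ lie within any fixed tolerance of their limits with overwhelming probability. Given $(A,\zeta,\hat x)$, the variable $\|\Psi-\hat x\|$ concentrates in the same way around its root mean square, which is at least $\sqrt{\mathcal V}$. Thus, with overwhelming probability uniformly over guesses, $\|A\|\le L$ and
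$$|\bar\Psi-\mu|+\big|\|\Psi\|-\sqrt q\big|+\big(\|\Psi-\hat x\|-\sqrt v\big)_+\ge d_0/2. \tag{9}$$

Suppose a candidate has $\|x-\varphi(y)\|\le\varepsilon$. By (5), $\|x-\Psi\|\le r:=(1+\beta L)(\varepsilon+2\beta\gamma)$. The left side of (9) is then at most $3(r+\gamma)$, a contradiction for small $\varepsilon$ and $\gamma$. Lemma 3 completes the proof. ∎

### 3.4. Nash Equilibria

At zero temperature the Lipschitz bound on $\Psi$ is lost. We treat mixed and pure profiles separately. The quantity $1-\|x\|^2$ measures mixing and vanishes exactly on pure profiles.

**Proposition 2.** *Let $|\rho|<1$ and $\alpha>0$. There are $\varepsilon,c>0$ such that, for large $N$, every learner with at most $cN$ rounds outputs an $\varepsilon$-Nash equilibrium with $1-\|x\|^2\ge\alpha$ with probability at most $e^{-cN}$.*

*Proof.* Mixing agents must be indifferent. We show that fresh noise breaks indifference in directions where a small change of policy cannot restore it.

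*Small singular values.* A *pattern* $B=(B_j)$ gives each agent a nonempty set of actions. Let $F_B$ consist of the vectors $u$ such that each $u^j$ is supported on $B_j$ and sums to zero. Write $\Pi$ for orthogonal projections.

There is $C_\alpha$ such that, for every small $s>0$, the following event is overwhelming. Every $F=F_B$ of dimension at least $\alpha N/2$ contains a subspace $W$ with
$$\dim W=\lceil sN\rceil,\qquad \|\Pi_WA\Pi_F\|\le C_\alpha s. \tag{10}$$
Indeed, the compression of $A$ to $F$ is a symmetric or antisymmetric Gaussian matrix. By the semicircle law, the sum of $(1-\lambda/(C_\alpha s))_+$ over its singular values $\lambda$ has mean at least $2sN$ for a suitable $C_\alpha$. This sum is an $O(1)$-Lipschitz function of the underlying standard Gaussians. It falls below $sN+1$ with probability $e^{-\Omega(N^2)}$, and there are at most $2^{ND}$ patterns.

Fix $s$ so small that also $3C_\alpha\sqrt s/\sigma\le e^{-3/2}$.

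*Choice of scale.* Let $\delta>0$ be small, and put $\eta_i=\delta^{2i}$. The *gap* of $(j,b)$ in $y$ is $\max_{b'}y^j_{b'}-y^j_b$. For every $y$ there is $0\le i<\lceil D/\delta\rceil$ such that at most $\delta N$ gaps lie in $(\eta_{i+1},\eta_i]$.

It suffices to apply Lemma 3 for each $i$ to the pairs with this property, with $\operatorname{Reg}(x,y)\le\varepsilon$, and with $1-\|x\|^2\ge\alpha$. Take
$$\sqrt v=\delta\eta_i,\qquad \gamma=\delta\sqrt v=\eta_{i+1},\qquad \varepsilon\le\gamma^3/2 .$$
We may assume (10) and $\|A\|,\|\xi\|\le L$.

*Few patterns are possible.* Let $(x,y)$ be such a candidate, and let $B$ contain the actions whose gap in $y$ is at most $\gamma$. The vector $\hat y=f-\sigma\sqrt v\,\xi+\tau A\hat x$ is independent of $\xi$, and
$$\|y-\hat y-\sigma\sqrt v\,\xi-\tau A(x-\hat x)\|\le2\gamma. \tag{11}$$
In particular $\|y-\hat y\|\le4L\delta\eta_i$. At most $1024L^2\delta^2N$ agents therefore have $|y^j-\hat y^j|>\eta_i/8$.

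It follows that $B$ differs in $O(\delta N)$ positions from the set of actions whose gap in $\hat y$ is at most $\eta_i/2$. For small $\delta$, $B$ belongs to a list of at most $e^{sN/2}$ patterns determined by $\hat y$.

*Each pattern is unlikely.* On average, $x$ puts mass at most $\varepsilon/\gamma$ outside $B$. Moving this mass into $B$ gives a profile $x'$ with $\|x-x'\|\le\gamma$. For small $\delta$ we have $1-\|x'\|^2\ge\alpha/2$, so $F=F_B$ has dimension at least $\alpha N/2$. Take $W$ from (10).

Fix a profile $x_B$ supported on $B$. Since $x'-x_B\in F$,
$$x-\hat x=\Pi_F(x-\hat x)+\Pi_{F^\perp}(x_B-\hat x)+\Pi_{F^\perp}(x-x').$$
The definition of $B$ gives $\|\Pi_Fy\|\le\sqrt D\,\gamma$. Put $u_B=\hat y+\tau A\Pi_{F^\perp}(x_B-\hat x)$. Projecting (11) onto $W$ gives, for small $\delta$,
$$\|\Pi_W(\sigma\sqrt v\,\xi+u_B)\|\le2C_\alpha s\sqrt v+(\sqrt D+L+2)\gamma\le3C_\alpha s\sqrt v .$$

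For fixed $B$, both $W$ and $u_B$ are determined by $(A,\zeta,\hat x)$. A standard Gaussian in dimension $k$ lies in a given ball of radius $r\sqrt k$, with $r\le1$, with probability at most $(r\sqrt e)^k$. By the choice of $s$, the last inequality has conditional probability at most $e^{-sN}$. Summing over the list gives $e^{-sN/2}$, and Lemma 3 applies. ∎

**Proposition 3.** *If $-1<\rho<0$, there is $\varepsilon>0$ such that, with overwhelming probability, the game has no pure $\varepsilon$-Nash equilibrium.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $D$ and $U$ there is $\rho_0>0$ with the following property. For each $\rho\in(-1,\rho_0]$ there are $\varepsilon,c>0$ such that, for large $N$, every learner with at most $cN$ rounds outputs an $\varepsilon$-Nash equilibrium with probability at most $e^{-cN}$.*

*Proof.* First let $\rho<0$. If $1-\|x\|^2<\alpha$, rounding each policy to its most likely action gives a pure profile $a$ with $\|x-a\|^2<\alpha$. When $\|J\|\le L$, rounding changes the regret by an amount that tends to zero with $\alpha$. Proposition 3 thus excludes these profiles for small $\alpha$ and $\varepsilon$. Proposition 2 excludes the others.

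Now let $0\le\rho\le\rho_0\le3/4$, so that $\sigma\ge1/2$. Take $v\le1/(2D)$ and $\gamma\le\sqrt v$, and fix a guess. We may project $\hat x$ onto $\Delta^N$, since this preserves all candidates. A candidate with regret at most $\varepsilon$ has
$$\operatorname{Reg}(x,f)\le\varepsilon':=\varepsilon+2\tau L+4\gamma .$$

Below, $c_1,c_2>0$ depend only on $D$ and $U$. Independently for each $j$, with probability at least $c_1\sqrt v$, the two largest coordinates of $U(\mu)+\sigma\sqrt{q-v}\,\zeta^j$ differ by at most $\sqrt v$. One of these two actions, say $b$, has $\hat x^j_b\le1/2$. With conditional probability at least $c_2$, $\xi^j_b$ exceeds every other coordinate of $\xi^j$ by $4$. Then $b$ is best in $f^j$ by a margin of $\sqrt v$.

With overwhelming probability this happens for at least $c_1c_2\sqrt vN/2$ agents. Each of them has either $|x^j-\hat x^j|\ge1/4$ or regret at least $\sqrt v/4$ against $f^j$. Hence
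$$c_1c_2\sqrt v/2\le64v+4\varepsilon'/\sqrt v .$$
This is false if we first take $v$ small, and then take $\varepsilon$, $\gamma$ and $\rho_0$ small. Lemma 3 completes the proof. ∎

A Boltzmann policy has regret at most $\beta^{-1}\log D$. Theorems 1(a) and 2 therefore imply that $\Lambda_*>1$ for all large $\beta$. Both cases of Theorem 1 occur for every $D$, every $U$, and every $\rho\in(-1,0]$.

## 4. Related Work

The closest work studies learning in random games through statistical physics. Galla & Farmer (2013) and Sanders et al. (2018) derived stability boundaries for particular reinforcement rules. Garnier-Brun et al. (2024) introduced the binary Sherrington–Kirkpatrick game, on which our model is based, and Chan & Galla (2026) studied its stability with random fields. Conditions of the form $\Lambda=1$ go back to de Almeida & Thouless (1978) and to the theory of random neural networks (Sompolinsky et al., 1988; Molgedey et al., 1992). What Theorem 1 adds is that this boundary constrains every learner.

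Fearnley et al. (2015) studied learning from payoff queries. The worst-case lower bounds of Babichenko (2016) and Rubinstein (2016) do not apply to random pairwise games. Yau (2021) gave an approximation scheme on random graphs, with known payoffs and pairwise influences of order one over the degree. Vlatakis-Gkaragkounis et al. (2020) showed that mixed equilibria are not asymptotically stable under regularized learning. Proposition 2 is an average-case counterpart for all learners.

Lemmas 1 and 2 and Theorem 1(a) follow the methods of Bolthausen (2014) and Bayati & Montanari (2011). Gueddari et al. (2024) extended those methods to matrices with correlated transposed entries. Celentano et al. (2020) proved optimality of message passing among first-order methods for estimation, with a bounded number of steps. Simchowitz et al. (2018) proved lower bounds for adaptive matrix-vector queries in eigenvector problems. Lemma 3 handles nonlinear equilibrium conditions and linearly many arbitrary queries. Proposition 3 extends the fixed-point count of Gutfreund et al. (1988).

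## 5. Case Studies

We take $U=0$ throughout this section.

### 5.1. Ising Game with Random Couplings

Let $D=2$ and $\rho=0$. Put $s=\beta\sqrt{q/2}$, and let $Z$ be a standard normal variable. The state equations reduce to
$$\beta=\frac{2s}{\sqrt{1+\mathbb E\tanh^2(sZ)}},\qquad \Lambda=\frac{s^2\,\mathbb E\operatorname{sech}^4(sZ)}{1+\mathbb E\tanh^2(sZ)}.$$
Both increase from $0$ to $\infty$. This follows because $s\,\mathbb E\operatorname{sech}^4(sZ)$ increases and $s\frac{d}{ds}\mathbb E\tanh^2(sZ)\le2\,\mathbb E\tanh^2(sZ)$.

There is thus a single critical value $\beta_c$, numerically about $5.1$. For small fixed $\varepsilon$, learning takes $O(1)$ rounds when $\beta\le\beta_c$ and $\Theta(N)$ rounds when $\beta>\beta_c$.

### 5.2. Pure Competition and Pure Cooperation

If $\rho=-1$, the map $-Q$ is monotone. The extragradient method then finds an $\varepsilon$-Nash equilibrium in $O(L/\varepsilon)$ rounds (Nemirovski, 2004).

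If $\rho=1$, the game has the potential $\langle x,Jx\rangle/2$. A step of size $\eta$ toward the best response raises it by at least $\eta\operatorname{Reg}(x,Q(x))-L\eta^2$. So $O(L^2/\varepsilon^2)$ rounds suffice.

These cases play the roles of the saddle-point and global-optimum conditions of Hu & Wellman (2003) and Yang et al. (2018). By Theorem 2, the zero-sum case is isolated.

### 5.3. Mixed Cooperative-Competitive Games with Many Actions

With many actions we can say how much cooperation helps. Put $\ell=\sqrt{2\log D}$, the leading order of the regret of a pure profile chosen blindly.

**Theorem 3.** *Let $|\rho|<1$, $\delta>0$ and $D\ge D_0(\delta)$.*

*(a) There is $c>0$ such that every learner that uses at most $cN$ rounds and outputs a pure profile has, with overwhelming probability, regret at least $\big(\tfrac{1-2\rho}{3}-\delta\big)\ell$.*

*(b) Some learner with $O(\delta^{-2})$ rounds outputs a pure profile with regret at most $\big(\tfrac{(1-2\rho)_+}{3}+\delta\big)\ell$, with probability tending to one.*

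*Proof.* See Appendix C. ∎

Pure profiles with regret $o(\ell)$ are thus learnable in $o(N)$ rounds exactly when $\rho\ge1/2$. Part (a), Proposition 2 and the rounding step of Theorem 2 also extend Theorem 2. Its conclusion holds for every $\rho\in(-1,1/2)$ once $D$ is large enough in terms of $\rho$.

## 6. Conclusions

With independent or partly opposed pairwise rewards, the instability of mean field iteration marks a lack of information that no choice of algorithm overcomes. Beyond it, finding an equilibrium costs as many rounds, up to a constant factor, as recovering the game.

Our results concern Gaussian rewards and interaction with the whole population. Sparse neighborhoods remain open. So does the range $\rho_0<\rho<1$ for a fixed number of actions, where Proposition 2 leaves only nearly pure equilibria as possible outputs.

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The law of $J$ is invariant under orthogonal conjugation. In any orthonormal basis, transposed entries have correlation $\rho$, distinct such pairs are independent, and diagonal entries have variance $(1+\rho)/N$.

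Let $\Pi_t$ project onto $\operatorname{span}(e_1,\dots,e_t)$. Given the past, $Je_t$ is therefore Gaussian with mean $\rho\sum_{s<t}\langle Je_s,e_t\rangle e_s$ and covariance
$$\Sigma_t=I-\rho^2\Pi_{t-1}+\rho(\Pi_t-\Pi_{t-1}).$$
Write its centered part as $\Sigma_t^{1/2}g_t$, using extra randomness if $\Sigma_t$ is singular. This gives claims 1 and 2. It also gives $\langle Je_s,e_t\rangle=\langle g_s,e_t\rangle$ for $s<t$.

The variables $\Gamma_{st}=\langle g_t,e_s\rangle$, $s\le t$, are independent $\mathcal N(0,1/N)$. For constants $|b_{st}|\le1$,
$$Je_t-g_t-\rho\sum_{s\le T}\langle g_s,e_t\rangle e_s=\sum_{s\le t}b_{st}\Gamma_{st}e_s-\rho\sum_{s\ge t}\Gamma_{ts}e_s .$$
Each sum on the right is given by a $T\times T$ matrix of independent centered Gaussians with variances at most $1/N$. Its norm is at most $2\sqrt{T/N}+\gamma/4\le\gamma/2$, except with probability $e^{-\gamma^2N/32}$. This proves claim 3. ∎

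*Proof of Lemma 2.* Write $o(1)$ for vectors whose norm tends to zero in probability. We show by induction that, for deterministic coefficients $\kappa_{ti}$ and vectors $e_i,g_i$ as in Lemma 1,
$$x_t=\sum_i\kappa_{ti}e_i+o(1),\qquad z_t=\sum_i\kappa_{ti}g_i+o(1).$$
Each $e_i$ will be a fixed linear combination of iterates, up to $o(1)$.

Suppose this holds before time $t$. Up to $o(1)$, the blocks of $x_t$ are then independent copies of $X_t$. The law of large numbers gives the claimed limits at time $t$, and hence limits $\kappa_{ti}$ for $\langle x_t,e_i\rangle$.

If the part of $x_t$ orthogonal to the existing $e_i$ has positive limiting norm, normalize it to obtain the next basis vector. Otherwise discard it. Since $\|J\|\le L$, this changes later iterates by $o(1)$.

Lemma 1 now gives
$$Jx_t=\sum_i\kappa_{ti}g_i+\rho\sum_i\langle g_i,x_t\rangle e_i+o(1).$$
By the law of large numbers and Gaussian integration by parts, $\langle g_i,x_t\rangle\to\sum_{s<t}\chi_{ts}\kappa_{si}$. The second sum is therefore $\rho\sum_{s<t}\chi_{ts}x_s+o(1)$. Finally, $\sum_i\kappa_{si}\kappa_{ti}=\mathbb E[X_s\cdot X_t]$ is the required covariance. ∎

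## B. Proof of Proposition 3

For pure $a$, the vector $Ja$ is Gaussian with covariance $I+\rho aa^\top/N$. Its density at $z$, relative to the standard Gaussian, is
$$(1+\rho)^{-1/2}e^{-\nu N\langle a,z\rangle^2},\qquad \nu=\frac{|\rho|}{2(1+\rho)} .$$
For $t,\lambda>0$, use $-\nu u^2\le-tu+t^2/(4\nu)$ and $\mathbf 1\{\operatorname{Reg}\le\varepsilon\}\le e^{\lambda N(\varepsilon-\operatorname{Reg})}$. There are at most $(N+1)^D$ values of $\bar a$. The expected number of pure $\varepsilon$-Nash equilibria is thus at most
$$(1+\rho)^{-1/2}(N+1)^D\Big(e^{\lambda\varepsilon+t^2/(4\nu)}\max_{y\in U(\Delta)}\Theta(y)\Big)^N. \tag{12}$$
Here, with $Z$ standard Gaussian in $\mathbb R^D$,
$$\Theta(y)=\mathbb E\sum_b\exp\Big(-\lambda\big[\max_{b'}(y+Z)_{b'}-(y+Z)_b\big]-tZ_b\Big).$$

Let $b^*$ maximize $y+Z$. As $\lambda\to\infty$, $\Theta(y)$ decreases to $\mathbb Ee^{-tZ_{b^*}}$. The convergence is uniform on $U(\Delta)$ by Dini's theorem. By compactness,
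$$\mathbb EZ_{b^*}\ge\mathbb E\max_b(y+Z)_b-\max_by_b\ge c_0>0 .$$
Hence $\mathbb Ee^{-tZ_{b^*}}\le1-c_0t+O(t^2)$. Choose $t$ small, then $\lambda$ large, then $\varepsilon$ small. The base of the power in (12) is then less than one. ∎

## C. Proof of Theorem 3

*(a)* Fix a small $\alpha>0$ and a large integer $m$. We bound the best reward from below and the realized reward from above.

*The best reward.* For pure $a$, the coordinates of $Ja$ at unplayed actions are independent standard normals. Let $Y$ be the maximum of $D-1$ standard normals, and put $\lambda=6\ell/\alpha$. For large $D$,
$$\mathbb Ee^{\lambda((1-\alpha/2)\ell-Y)}\le1+e^{\lambda\ell+\lambda^2/2}\exp(-D^{\alpha/2})\le2 .$$
By Chernoff's bound, the mean of $N$ copies of $Y$ is below $(1-\alpha)\ell$ with probability at most $(2D^{-6})^N$. So, with overwhelming probability, all $D^N$ pure profiles satisfy
$$\tfrac1N\sum_j\max_b(Ja)^j_b\ge(1-\alpha)\ell. \tag{13}$$

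*The realized reward.* Orthonormalize the queries and the output, so that $a=\sum\kappa'_te_t$ with $|\kappa'|=1$. Lemma 1 with $\gamma=\min(\alpha,1/L)$ gives
$$\langle a,Ja\rangle\le(1+\rho)\Big\langle a,\sum_t\kappa'_tg_t\Big\rangle+1. \tag{14}$$
As in Lemma 3, a union bound lets us replace $\kappa'$ by a fixed unit vector $\kappa$ within distance $\gamma$. This changes the inner product by at most $1$.

Put $u_t=\sum_{s\le t}\kappa_s^2$. Using independent Brownian bridges, build a Brownian motion $\mathsf B$ in $\mathbb R^{ND}$ with $\mathsf B(u_t)=\sum_{s\le t}\kappa_sg_s$.

For $1\le i\le m$, let $t$ be the first index with $u_t\ge i/m$, and put $\hat x_i=\sum_{s\le t}\kappa_se_s$. The list
$$\mathcal L_i=\{(j,b):(\hat x_i)^j_b\ge\alpha\}$$
has at most $N/\alpha^2$ entries. It is independent of $\mathsf B(1)-\mathsf B(i/m)$. Let $p_i$ be the fraction of agents whose played action is in $\mathcal L_i$. Then
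$$u_t-\alpha\le\langle\hat x_i,a\rangle\le\alpha+\sqrt{p_iu_t},$$
so $p_i\ge i/m-4\alpha$.

By Gaussian concentration, with overwhelming probability we have, for each $i$,
$$\sum_j\Big(\max_b\mathsf B(i/m)^j_b-\ell\sqrt{i/m}\Big)_+\le2N,\qquad \sum_{(j,b)\in\mathcal L_i}\big|\mathsf B(1)^j_b-\mathsf B(i/m)^j_b\big|\le\frac{2N}{\alpha^2}.$$
Let $i_j$ be the first index whose list contains agent $j$'s action, or $m$ if there is none. Splitting $\mathsf B(1)$ at time $i_j/m$ gives
$$\langle a,\mathsf B(1)\rangle\le\frac\ell N\sum_j\sqrt{i_j/m}+2m(1+\alpha^{-2}).$$

The fraction of agents with $i_j/m>u$ is at most $1-u+1/m+4\alpha$. Since $\int_0^1(1-u)\,d\sqrt u=2/3$, the average of $\sqrt{i_j/m}$ is at most $2/3+1/m+4\alpha$. With (13) and (14), this gives
$$\operatorname{Reg}(a,Ja)\ge\Big(1-\tfrac23(1+\rho)-O(\alpha+1/m)\Big)\ell-O(m/\alpha^2).$$
Choose $\alpha$ and $m$ in terms of $\delta$, and then take $D$ large.

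*(b)* Split the agents into $m$ blocks whose sizes differ by at most one. The blocks choose their actions in turn.

Let $u$ be the uniform profile, and let $d_i$ be the restriction of $a-u$ to block $i$. The vectors $e_i=d_i/\|d_i\|$ are orthonormal, and $\|d_i\|^2\to w/m$ with $w=1-1/D$. The learner obtains $Je_i$ from $Q(u+d_i)-Q(u)$, using $m+1$ rounds in all.

Block 1 plays a fixed action. Each agent $j$ in block $i>1$ maximizes $\sum_{s<i}(Je_s)^j$. By claim 2 of Lemma 1, this sum equals $\sum_{s<i}g_s^j$.

Put $S=m^{-1/2}\sum_sg_s$. Let $\ell_D$ be the expected maximum of $D$ standard normals, so that $\ell_D/\ell\to1$ as $D\to\infty$. Lemma 1, the law of large numbers and symmetry give
$$Ja=Ju+\sqrt w\,S+\sum_ik_id_i+o(1),$$
where
$$k_i=\frac{\rho\,\ell_D}{\sqrt{mw}}\sum_{r=i}^{m-1}\frac1{\sqrt r}=\frac{2\rho\,\ell_D}{\sqrt w}\big(1-\sqrt{i/m}\big)+O(\ell/\sqrt m).$$

We have $\|Ju\|\to1$, so $Ju$ contributes $O(1)$ to the regret. For agent $j$ in block $i$, $\max_bS^j_b$ equals $\ell_D$ and $a^j\cdot S^j$ equals $\ell_D\sqrt{(i-1)/m}$, each up to an error of mean absolute value $O(1)$. The term $k_id_i$ raises the played action by $k_i$ relative to the others.

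The limiting average regret in block $i$ is therefore at most
$$\Big((1-2\rho)_+\big(1-\sqrt{i/m}\big)+O(m^{-1/2})+o_D(1)\Big)\ell,$$
where $o_D(1)\to0$ as $D\to\infty$. Average over $i$, use $\int_0^1(1-\sqrt t)\,dt=1/3$, and take $m$ to be a large multiple of $\delta^{-2}$. ∎
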